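\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\dsubs}{\mathrel{\underset{\sim}{\sqsubset}}}
\newcommand{\subs}{\sqsubseteq}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\DB}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OI}{\mathcal{O}}
\newcommand{\fr}{\mathsf{fr}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\rat}{\models_{\mathsf{rat}}}
\newcommand{\n}[1]{\mathsf{#1}}
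\newcommand{\df}[1]{\textbf{#1}}

\title{Rational Closure for Tuples:\\ A Counting Semantics for Equality-Free Guarded Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational closure for description logics ranks single objects. We extend it to defaults about tuples of any length, in first-order logic without equality. Suppose that every default may fail for a fraction $\varepsilon$ of the tuples it applies to, and ask how frequent a given formula can then be in a finite model. For the triguarded fragment, which contains the guarded and the two-variable fragments, we prove that for small $\varepsilon$ the answer is either zero or $\Theta(\varepsilon^{r})$, with $r$ a computable rational number. Taking $r$ as the rank of the formula gives a decidable entailment relation that satisfies all the KLM rationality properties and coincides with rational closure on \ALC. For guarded knowledge bases, in a constant-free form that is closed under disjoint union, we obtain a greedy ranking algorithm and a canonical model in which the height of a tuple of distinct objects is the sum of their heights. Entailment is then \textsc{2ExpTime}-complete, and \textsc{ExpTime}-complete for bounded arity, just as classical reasoning is. Some restriction of this kind is needed: entailment is undecidable if the strict axioms may be non-recursive Datalog rules with two body atoms.
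\end{abstract}

\section{Introduction}

Description logics (DLs) describe objects and the relations between them. Their defeasible extensions are much better understood for objects than for relations. Britz, Casini, Meyer, Moodley, Sattler and Varzinczak~\cite{Britz} develop the approach of Kraus, Lehmann and Magidor (KLM)~\cite{KLM,LM92} for statements such as ``students usually pay no tax''. They order the objects of an interpretation by typicality and merge the ranked models of an \ALC\ knowledge base into one \emph{big ranked model}. This model defines rational closure, which they compute at no greater complexity than classical entailment.

Now add that colleagues usually know each other. If someone is a stranger to two of her colleagues, should we presume that those two know each other? If a student has an atypical colleague, should we still presume that he pays no tax? An ordering of objects does not settle these questions, and neither does an additional ordering of pairs. We need to know how exceptions combine when they occur in tuples that may overlap. Britz et al.\ leave the integration of typicality for roles into their framework as future work, and Lehmann and Magidor called for a rational closure for the predicate calculus as early as 1990~\cite{LM90}.

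Our starting point is the big ranked model, in which every concept is as typical as any model allows it to be. Since its ordering is on the objects of one interpretation, `typical' can be read as `frequent', and this reading makes sense for tuples of every length. So we let each default fail for at most a fraction $\varepsilon$ of the tuples it applies to, and write $F_\varepsilon(\varphi)$ for the supremum of the frequencies that a formula $\varphi$ can then have in finite models. The \emph{rank} of $\varphi$ is the exponent with which $F_\varepsilon(\varphi)$ decays as $\varepsilon\to0$. This definition postulates no rule for combining exceptions. We shall derive the rule from it.

Our results all concern first-order logic without equality.
\begin{enumerate}
\item For \emph{triguarded} knowledge bases and queries, $F_\varepsilon(\varphi)$ either vanishes for small $\varepsilon$ or is $\Theta(\varepsilon^{r})$ for a rational number $r$. The exponent is computed by classical satisfiability checks and linear programming (Theorem~\ref{thm:count}). This covers guarded defaults of any arity and unguarded defaults in two variables.
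\item For \emph{guarded} knowledge bases and \emph{local} queries (Definitions~\ref{def:formulas} and~\ref{def:kb}), which have no constants and behave well under disjoint union, the theory of rational closure carries over. There is a greedy ranking algorithm (Theorem~\ref{thm:algo}). A consistent knowledge base has a big ranked model, and also a single family of finite models in which the entailed defaults are exactly those true of almost all tuples (Theorem~\ref{thm:canon}). The complexity is that of classical reasoning (Theorem~\ref{thm:complexity}).
\item On \ALC\ the resulting entailment is exactly that of Britz et al.\ (Theorem~\ref{thm:alc}).
\item With guarded defaults, but non-recursive Datalog rules with at most two body atoms as strict axioms, the entailment is undecidable (Theorem~\ref{thm:undec}). We derive this from a theorem of Yashfe on entropy functions~\cite{Yashfe}.
\end{enumerate}

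In the guarded case the rule that emerges is simple. Only objects need heights, the height of a tuple of distinct objects is the sum of theirs, and heights may be fractions. For instance, three colleagues who are strangers to one another form a configuration of rank $3/2$.

After the logical background (Section~\ref{sec:prelim}), we define ranks and entailment (Section~\ref{sec:found}). Section~\ref{sec:count} presents the counting theorem, and Section~\ref{sec:guarded} treats guarded knowledge bases and the limits of decidability. We then discuss related work (Section~\ref{sec:related}) and conclude. The proofs are in the appendix.

\section{Logical preliminaries}\label{sec:prelim}

We use first-order logic over a finite signature of relation symbols of positive arity and constants, with $\top$ and $\bot$. There is no equality and there are no function symbols. We treat $\forall$ as $\lnot\exists\lnot$. The notation $\varphi(\bar x)$ means that $\bar x$ is a non-empty tuple of distinct variables that includes the free variables of $\varphi$. For an interpretation $\I$ with domain $\Delta^\I$, the set of tuples satisfying $\varphi(\bar x)$ is $\varphi^\I$. An \emph{inclusion} $\alpha\subs\beta$ is the sentence $\forall\bar x(\alpha\to\beta)$. Logarithms are to base two.

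For $q\geq1$, the interpretation $\I\times q$ has domain $\Delta^\I\times\{1,\dots,q\}$, evaluates atoms on first coordinates, and interprets constants in the first copy. As there is no equality, each tuple in $\I\times q$ satisfies the same formulas as its projection in $\I$. We call this operation \emph{duplication}.

A \emph{guard} for $\bar x$ in $\chi$ is an atom that is a conjunct of $\chi$, or $\chi$ itself, and contains all of $\bar x$.

\begin{definition}[Triguarded and Local Formulas]\label{def:formulas}
\df{Triguarded} formulas are built from atoms by Boolean connectives and by quantifications $\exists\bar y\,\chi$, where the variables $\bar y$ are free in $\chi$, and $\chi$ either has at most two free variables or has a guard for all its free variables. A triguarded formula is \df{local} if it has no constants and, in each of its subformulas $\exists\bar y\,\chi$, the formula $\chi$ has a guard for its free variables and at least one of them is not in $\bar y$.
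\end{definition}

Boolean combinations are unrestricted, so a local formula can have any number of free variables. The standard translation of an \ALC\ concept is local. So is an ABox, once its individual names are read as variables. We rely on the following result.

\begin{fact}[Rudolph and \v{S}imkus~\cite{RS}; Kiero\'nski and Rudolph~\cite{KR}]\label{fact:tgf}
Satisfiability of equality-free triguarded sentences, with constants allowed, is decidable. Every such sentence that is satisfiable has a finite model.
\end{fact}

The same holds for formulas, since free variables can be replaced by new constants.

We also recall the semantics of Britz et al.~\cite{Britz}. A \emph{ranked interpretation} gives each object a height in $\mathbb N$, and the heights that occur form an initial segment of $\mathbb N$. It satisfies $C\dsubs D$ if the instances of $C$ of least height are instances of $D$. The big ranked model of an \ALC\ knowledge base is the disjoint union, with heights preserved, of all its ranked models on a fixed countably infinite domain. If there are such models, the statements that hold in this union are those in the rational closure.

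\section{Foundations for defeasibility over tuples}\label{sec:found}

\subsection{Defaults and knowledge bases}

A \emph{default} is a statement $\alpha(\bar x)\dsubs\beta(\bar x)$, read ``usually, a tuple that satisfies $\alpha$ satisfies $\beta$''. A \emph{knowledge base} $\KB=\TB\cup\DB$ consists of a finite set $\TB$ of sentences and a finite set $\DB=\{\delta_1,\dots,\delta_m\}$ of defaults. Throughout, $\delta_j$ is $\alpha_j(\bar x_j)\dsubs\beta_j(\bar x_j)$, the length of $\bar x_j$ is $k_j$, and $\nu_j$ is the formula $\alpha_j\land\lnot\beta_j$. A tuple satisfying $\nu_j$ \emph{violates} $\delta_j$.

\begin{definition}[Triguarded and Guarded Knowledge Bases]\label{def:kb}
$\KB$ is \df{triguarded} if the sentences in $\TB$ and all $\alpha_j,\beta_j$ are triguarded and, for every $j$, either $k_j\leq2$ or $\alpha_j$ has a guard for $\bar x_j$. It is \df{guarded} if each of its statements has the form $\alpha(\bar x)\subs\beta(\bar x)$ or $\alpha(\bar x)\dsubs\beta(\bar x)$, where $\alpha$ and $\beta$ are local and either $\bar x$ is a single variable or $\alpha$ has a guard for $\bar x$.
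\end{definition}

Guarded knowledge bases are triguarded. Their strict part is the equality-free version of the fragment uGF of Hernich et al.~\cite{HLPW}. They include defeasible \ALC\ with inverse roles, strict and defeasible role inclusions, and statements such as ``$r$ is usually symmetric'' and ``$r$ and $s$ are usually disjoint''.

\begin{example}\label{ex:run}
The following knowledge base is guarded. Let $\TB=\{\n{EmpStud}(x)\subs\n{Student}(x)\}$, and let $\DB$ consist of
\[
\begin{array}{ll}
\delta_1:\ \n{Student}(x)\dsubs\lnot\n{PaysTax}(x), &
\delta_3:\ \n{colleague}(x,y)\dsubs\n{knows}(x,y),\\[1mm]
\delta_2:\ \n{EmpStud}(x)\dsubs\n{PaysTax}(x), &
\delta_4:\ \n{colleague}(x,y)\land\n{remote}(x,y)\dsubs\lnot\n{knows}(x,y).
\end{array}
\]
\end{example}

\begin{example}\label{ex:zoo}
A standard benchmark for first-order conditionals (see~\cite{BGHK,Delgrande}) is triguarded. Its defaults are $\n{Elephant}(x)\land\n{Keeper}(y)\dsubs\n{likes}(x,y)$ and $\n{Elephant}(x)\dsubs\lnot\n{likes}(x,\n{fred})$. Its sentences are $\n{Keeper}(\n{fred})$, $\n{Elephant}(\n{clyde})$ and $\n{likes}(\n{clyde},\n{fred})$.
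\end{example}

\subsection{Ranks and rational entailment}

The \emph{frequency} of $\varphi(x_1,\dots,x_k)$ in a finite interpretation $\I$ is $\fr_\I(\varphi)=|\varphi^\I|/|\Delta^\I|^k$. It is unaffected by dummy variables and by duplication.

\begin{definition}[$\varepsilon$-Model]
Let $0<\varepsilon<1$. An \df{$\varepsilon$-model} of $\KB$ is a finite model $\I$ of $\TB$ such that $|\nu_j^\I|\leq\varepsilon|\alpha_j^\I|$ for every $j$. We call $\KB$ \df{consistent} if it has an $\varepsilon$-model for every $\varepsilon$.
\end{definition}

\begin{definition}[Rank and Rational Entailment]\label{def:rank}
Let $F_\varepsilon(\varphi)$ be the supremum of $\fr_\I(\varphi)$ over the $\varepsilon$-models $\I$ of $\KB$, or $0$ if there are none. The \df{rank} of $\varphi$ is
\[
\rank(\varphi)=\liminf_{\varepsilon\to0}\frac{\log F_\varepsilon(\varphi)}{\log\varepsilon}\in[0,\infty],
\]
where the quotient is $\infty$ if $F_\varepsilon(\varphi)=0$. The default $\varphi\dsubs\psi$ is \df{rationally entailed}, written $\KB\rat\varphi\dsubs\psi$, if $\rank(\varphi)=\infty$ or $\rank(\varphi\land\lnot\psi)>\rank(\varphi)$.
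\end{definition}

The supremum expresses the presumption of typicality: no configuration is taken to be rarer than the knowledge base forces it to be. The KLM properties hold for every first-order knowledge base.

\begin{proposition}\label{prop:klm}
The defaults rationally entailed by $\KB$ include $\DB$ and are closed under the following rules.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[] (Ref) $\varphi\dsubs\varphi$.
\item[] (LLE) From $\varphi\dsubs\psi$ and $\TB\models\varphi\leftrightarrow\chi$ infer $\chi\dsubs\psi$.
\item[] (RW) From $\varphi\dsubs\psi$ and $\TB\models\psi\to\chi$ infer $\varphi\dsubs\chi$.
\item[] (And) From $\varphi\dsubs\psi$ and $\varphi\dsubs\chi$ infer $\varphi\dsubs\psi\land\chi$.
\item[] (Or) From $\varphi\dsubs\psi$ and $\chi\dsubs\psi$ infer $\varphi\lor\chi\dsubs\psi$.
\item[] (CM) From $\varphi\dsubs\psi$ and $\varphi\dsubs\chi$ infer $\varphi\land\chi\dsubs\psi$.
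\item[] (RM) From $\varphi\dsubs\psi$ and the absence of $\varphi\dsubs\lnot\chi$ infer $\varphi\land\chi\dsubs\psi$.
\end{itemize}
Moreover, $\top\dsubs\bot$ is entailed if and only if $\KB$ is inconsistent.
\end{proposition}

In Example~\ref{ex:zoo} we obtain, for instance,
\[
\n{Elephant}(x)\land\n{Old}(x)\land\n{Keeper}(y)\dsubs\n{likes}(x,y)\land\lnot\n{likes}(x,\n{fred}).
\]
Indeed, the antecedent has frequency $1/4$ in a suitable large $\varepsilon$-model made half of old elephants and half of keepers, whereas counterexamples have frequency at most $2\varepsilon$ in every $\varepsilon$-model.

\section{The counting theorem}\label{sec:count}

Definition~\ref{def:rank} involves an extremal problem over all finite models. We now solve it, up to constant factors, for a triguarded knowledge base $\KB$ and a triguarded formula $\varphi(\bar x)$. The idea is that a bounded sample of objects captures everything that matters about an $\varepsilon$-model.

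Write $\exists\alpha_j$ for the existential closure of $\alpha_j$, which is triguarded. Let $\Gamma$ be the set of subformulas of $\varphi$, of the sentences in $\TB$, and of all $\exists\alpha_j$ and $\beta_j$. Let $\Theta$ be the finite set of formulas $\theta(u)$ obtained from members of $\Gamma$ by replacing each free variable either by $u$ or by a constant. Two objects are \emph{alike} if they satisfy the same members of $\Theta$.

Given $J\subseteq\{1,\dots,m\}$, let $V$ consist of the variables $\bar x$, a new variable $z$, and a tuple $\bar y_j$ of $k_j$ new variables for each $j\in J$. Let $W$ consist of $V$ and a further variable $u'$ for each $u\in V$. An \emph{instance} is a pair $(j,\bar u)$, where $j\in J$ and $\bar u$ is a tuple of $k_j$ distinct variables of $W$. For a real-valued function $h$, we write $h(\bar u)$ for the sum of its values on the entries of $\bar u$.

\begin{definition}[Profile]\label{def:profile}
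A \df{profile} for $\varphi$ is a pair $p=(J,E)$, where $E$ is a set of instances. It is \df{realisable} if $\TB$ is satisfiable together with all of the following formulas:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\varphi(\bar x)$;
\item $\alpha_j(\bar y_j)$ for $j\in J$, and $\lnot\exists\alpha_j$ for $j\notin J$;
\item $\theta(u)\leftrightarrow\theta(u')$ for $u\in V$ and $\theta\in\Theta$;
\item $\lnot\nu_j(\bar u)$ for every instance $(j,\bar u)\notin E$.
\end{itemize}
A function $h:W\to\mathbb R_{\geq0}$ is \df{feasible} for $p$ if
\[
h(z)=0,\qquad h(u')\leq h(u)\ \text{ for }u\in V,\qquad h(\bar u)\geq h(\bar y_j)+1\ \text{ for }(j,\bar u)\in E.
\]
The \df{value} $\val(p)$ is the least $h(\bar x)$ over feasible $h$, or $\infty$ if there is no such $h$.
\end{definition}

A variable $u$ stands for a population of objects of frequency about $\varepsilon^{h(u)}$. The tuple $\bar y_j$ stands for the bulk of the tuples satisfying $\alpha_j$, and $z$ for the bulk of the domain. The variable $u'$ stands for another object like $u$. It is needed because unguarded defaults also constrain pairs within one population. For example, the default $\top\dsubs\lnot(A(x)\land A(y))$ gives $A(x)$ rank $1/2$.

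\begin{theorem}[Counting Theorem]\label{thm:count}
Let $\KB$ and $\varphi$ be triguarded. Let $\rho$ be the least value of a realisable profile for $\varphi$, or $\infty$ if there is none. Then $\rank(\varphi)=\rho$. If $\rho=\infty$, then $F_\varepsilon(\varphi)=0$ for all sufficiently small $\varepsilon$. Otherwise $\rho$ is rational and there are $c,C>0$, depending only on $\KB$ and $\varphi$, such that
\[
c\,\varepsilon^{\rho}\leq F_\varepsilon(\varphi)\leq C\,\varepsilon^{\rho}
\]
for all sufficiently small $\varepsilon$.
\end{theorem}

The upper bound uses entropy to extract a profile, with almost feasible heights, from an arbitrary $\varepsilon$-model. For the lower bound we expand each variable into a population of the prescribed size. The expansion creates new tuples that need witnesses for existential quantifiers, and we supply these from a negligibly small set of randomly connected objects.

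There are finitely many profiles. Realisability is decidable by Fact~\ref{fact:tgf}, and each value is the optimum of a linear program. Hence:

\begin{corollary}
For triguarded knowledge bases and formulas, ranks are computable and rational entailment is decidable.
\end{corollary}

\section{Rational closure for guarded knowledge bases}\label{sec:guarded}

In general, different formulas may reach their largest frequencies in different models. For guarded knowledge bases these models can be merged, and the defaults can be ranked once, independently of the query.

\subsection{Computing the ranking}

\begin{definition}[Charge and Cost]
Let $w=(w_1,\dots,w_m)\in[1,\infty]^m$. The \df{charge} $\tau_w(\bar a)$ of a tuple $\bar a=(a_1,\dots,a_k)$ in an interpretation is the least value of $h_1+\dots+h_k$ over real numbers $h_i\geq0$ such that
\[
h_{i_1}+\dots+h_{i_{k_j}}\geq w_j
\]
whenever $i_1,\dots,i_{k_j}$ are distinct positions and $(a_{i_1},\dots,a_{i_{k_j}})$ violates $\delta_j$. For a set $\mathcal U$ of sentences, $\cost_{\mathcal U,w}(\varphi)$ is the least charge of a tuple satisfying $\varphi$ in a model of $\mathcal U$. In both cases the minimum of the empty set is $\infty$.
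\end{definition}

So each violation inside a tuple has to be paid for by the objects involved in it, and an object's payment counts towards every violation it takes part in. The charge is the value of a weighted fractional vertex cover. For a single object it is the largest weight of a unary default that the object violates, as in the usual rational closure. A cost can be found by enumerating the possible sets of violations and checking each of them for classical satisfiability.

\medskip
\noindent\textbf{Function} $\n{ComputeRanking}(\KB)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $\TB^*:=\TB$ and $J:=\{1,\dots,m\}$.
\item Set $w_j:=\infty$ for all $j\leq m$.
\item While some $j\in J$ has $w_j=\infty$ and $\cost_{\TB^*,w}(\alpha_j)<\infty$, choose such a $j$ of least cost and set $w_j:=\cost_{\TB^*,w}(\alpha_j)+1$.
\item Let $P=\{j\in J\mid w_j=\infty\}$. If $P=\emptyset$, return $(\TB^*,w)$. Otherwise add $\alpha_j\subs\bot$ to $\TB^*$ for each $j\in P$, remove $P$ from $J$, and go to Step~2.
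\end{enumerate}

There are at most $m+1$ rounds. Step~3 follows Knuth's generalisation of Dijkstra's algorithm~\cite{Knuth}. Step~4 follows the way Britz et al.\ move defaults of infinite rank into the TBox.

\begin{theorem}\label{thm:algo}
Let $\KB$ be guarded and let $(\TB^*,w)$ be the output of $\n{ComputeRanking}(\KB)$. Then $w_j=\rank(\alpha_j)+1$ for every $j$, and $\rank(\varphi)=\cost_{\TB^*,w}(\varphi)$ for every local formula $\varphi$.
\end{theorem}

\begin{example}\label{ex:cont}
In Example~\ref{ex:run} the algorithm returns $\TB^*=\TB$ and $w=(1,2,1,2)$. Write $s(x,y)$ for $\n{colleague}(x,y)\land\lnot\n{knows}(x,y)$. The formula $s(x,y)\land s(x,z)\land\n{colleague}(y,z)$ has rank~$1$, since $x$ can pay for both violations. Adding $\lnot\n{knows}(y,z)$ raises the rank to $3/2$, with each of the three paying $1/2$. Hence
\[
\KB\rat s(x,y)\land s(x,z)\land\n{colleague}(y,z)\dsubs\n{knows}(y,z).
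\]
A comparison of ranks $1$ and $2$ likewise gives
\[
\KB\rat\n{EmpStud}(x)\land\n{colleague}(x,y)\land\n{Student}(y)\dsubs\lnot\n{PaysTax}(y).
\]
Both questions of the introduction thus have a positive answer.
\end{example}

\subsection{Canonical models and a correspondence result}

A \emph{weighted interpretation} is an interpretation in which each object has a non-negative rational height. The height of a tuple of distinct objects is the sum of their heights. Tuples with a repeated entry have height $\infty$, since they are negligible in a large domain.

\begin{theorem}[Canonical Models]\label{thm:canon}
Let $\KB$ be guarded and consistent.
\begin{enumerate}
\item There is a countably infinite weighted model $\OI$ of $\TB^*$ such that, for every local $\varphi$, the set $\varphi^\OI$ is empty if $\rank(\varphi)=\infty$, and otherwise the least height of a tuple in $\varphi^\OI$ is $\rank(\varphi)$.
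\item There are $\varepsilon$-models $\I_\varepsilon$, one for each $\varepsilon$, such that, for every local $\varphi$, the set $\varphi^{\I_\varepsilon}$ is empty for small $\varepsilon$ if $\rank(\varphi)=\infty$, and otherwise $\fr_{\I_\varepsilon}(\varphi)=\Theta(\varepsilon^{\rank(\varphi)})$ as $\varepsilon\to0$.
\end{enumerate}
Consequently, the following are equivalent for local $\varphi(\bar x)$ and $\psi(\bar x)$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\KB\rat\varphi\dsubs\psi$;
\item every tuple of least height in $\varphi^\OI$ satisfies $\psi$;
\item $|(\varphi\land\lnot\psi)^{\I_\varepsilon}|/|\varphi^{\I_\varepsilon}|\to0$ as $\varepsilon\to0$, where $0/0=0$.
\end{itemize}
\end{theorem}

The first part shows that no separate orderings of pairs or triples are needed. The second yields a property that has no counterpart for single objects, because frequencies multiply over disjoint sets of variables.

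\begin{corollary}[Independence]
Let $\KB$ be guarded and consistent, and let $\varphi(\bar x)$, $\psi(\bar x)$ and $\chi(\bar y)$ be local, with $\bar x$ and $\bar y$ disjoint. Then $\rank(\varphi\land\chi)=\rank(\varphi)+\rank(\chi)$. If $\rank(\chi)<\infty$, then $\KB\rat\varphi\land\chi\dsubs\psi$ if and only if $\KB\rat\varphi\dsubs\psi$.
\end{corollary}

In particular, we can reason about an ABox by reading its individual names as variables of the antecedent. Adding unconnected individuals of any finite rank then changes no conclusion about the original ones.

The next result justifies the name we have given to our entailment relation.

\begin{theorem}[Correspondence]\label{thm:alc}
Let $\KB$ be a defeasible \ALC\ knowledge base that has a ranked model, and identify concepts with their standard translations. The rank of each concept is its least height in the big ranked model of Britz et al., or $\infty$ if it is empty there. Hence $\KB\rat C\dsubs D$ if and only if $C\dsubs D$ is in their rational closure of $\KB$.
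\end{theorem}

\begin{example}
Following Pensel and Turhan~\cite{PT}, Britz et al.\ discuss the knowledge base
\[
\begin{array}{ll}
\n{Boss}\subs\n{Worker}, & \n{Boss}\subs\lnot\exists\n{hasSuperior}.\n{Worker},\\[1mm]
\n{Boss}\dsubs\n{Responsible}, & \n{Worker}\dsubs\exists\n{hasSuperior}.\n{Boss}.
\end{array}
\]
Rational closure does not conclude that workers usually have a responsible superior. In terms of frequencies, the reason is that one irresponsible boss, among many responsible ones, may supervise almost all the workers. The statement about pairs is entailed, however:
\[
\KB\rat\n{Worker}(x)\land\n{hasSuperior}(x,y)\land\n{Boss}(y)\dsubs\n{Responsible}(y).
\]
Its antecedent has rank $1$ and its counterexamples have rank $2$.
\end{example}

\subsection{Rational entailment checking and its limits}

Classical reasoning in the guarded fragment is \textsc{2ExpTime}-complete, and \textsc{ExpTime}-complete for bounded arity~\cite{Gradel}. Defaults about tuples do not increase this complexity.

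\begin{theorem}\label{thm:complexity}
Deciding $\KB\rat\varphi\dsubs\psi$, for guarded $\KB$ and local $\varphi,\psi$, is \textsc{2ExpTime}-complete. For each fixed bound $a\geq2$ on the arity of relation symbols, it is \textsc{ExpTime}-complete.
\end{theorem}

The treatment of \ALC\ in~\cite{Britz} rests on classical decidability, the finite-model property and closure under disjoint union. For tuples these three properties are not enough, since the rules in the next theorem have all of them.

\begin{theorem}\label{thm:undec}
Rational entailment of quantifier-free defaults is undecidable. This holds even if every default in $\DB$ has the form $P(\bar x)\dsubs\lnot Q(\bar x)$, and $\TB$ is a non-recursive set of constant-free Datalog rules, each of whose bodies is one atom or two atoms sharing a variable.
\end{theorem}

\section{Related work}\label{sec:related}

The closest work is that of Britz et al.~\cite{Britz}, which builds on the procedure of Casini and Straccia~\cite{CS} and is related to the minimal-model semantics of Giordano et al.~\cite{GGOP}. From it we take the ordering on objects, the construction of a canonical model by disjoint union, and the repeated removal of defaults of infinite rank. Varzinczak~\cite{Varz} treats typicality for roles by means of a separate ordering on pairs. In our canonical model the heights of tuples are determined by those of objects.

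In the propositional case, the link between defaults and orders of magnitude of probabilities goes back to Adams~\cite{Adams} and Pearl~\cite{Pearl}. Bamber~\cite{Bamber} and Hill and Paris~\cite{HP} give probabilistic characterisations of propositional rational closure.

Statistical readings of first-order conditionals are also well established. Brafman~\cite{Brafman} orders the objects and tuples of one interpretation, Weydert~\cite{Weydert} uses ranking measures on product domains, and Friedman et al.~\cite{FHK} use plausibility measures. These works axiomatise monotonic consequence. The random-worlds method~\cite{BGHK} is non-monotonic and reads defaults as proportions, as we do. It averages over finite models where we maximise, and its limits are in general not computable beyond unary signatures~\cite{GHK}. Ranking-based inference has been developed for first-order conditionals over Herbrand interpretations~\cite{KT}, for unary conditionals~\cite{BFKK}, and for a restricted first-order language~\cite{CMP}. To our knowledge, none of these works determines the extremal frequencies of formulas or gives a decidable rational closure for the guarded fragment.

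Several of our techniques come from elsewhere. Fractional covers govern the number of copies of a pattern in a structure with a given number of edges or tuples. This was shown by Alon~\cite{Alon} and by Friedgut and Kahn~\cite{FK}, and for database joins by Atserias, Grohe and Marx~\cite{AGM}. The exponent $3/2$ in Example~\ref{ex:cont} is their triangle bound. Our use of the chain rule comes from the usual proof of Shearer's lemma~\cite{CGFS}, and expanding variables into populations is the standard matching construction. The new difficulties are that defaults bound frequencies only relative to other unknown frequencies, and that the models must satisfy quantified axioms. The random witnesses follow Gurevich and Shelah~\cite{GS} and Fiuk~\cite{Fiuk}, who use such constructions to prove finite-model properties.

Theorem~\ref{thm:undec} is a reduction from Yashfe's result~\cite{Yashfe}. It uses a theorem of Mat\'u\v{s} and Csirmaz~\cite{MC} and the construction of Chan and Yeung~\cite{CY}. Its encoding of entropies by sizes of self-joins is close to the bounds from degree norms of Abo Khamis et al.~\cite{ANOS}.

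\section{Concluding remarks}

We have established three things about defaults over tuples in the absence of equality.
\begin{enumerate}
\item Reading the presumption of typicality in terms of frequencies gives a rational entailment relation for every first-order knowledge base. It extends rational closure for \ALC.
\item In the triguarded fragment the largest frequencies can be determined up to constant factors, and the entailment is decidable.
\item For guarded knowledge bases and local queries, the canonical model, the ranking algorithm and the classical complexity all survive. Unguarded rules with two body atoms already destroy decidability.
\end{enumerate}

Our closure retains a known weakness of rational closure, namely that an exceptional object may lose defaults unrelated to its exception. In Example~\ref{ex:run}, the default $\n{EmpStud}(x)\land\n{colleague}(x,y)\dsubs\n{knows}(x,y)$ is not entailed. A lexicographic refinement for tuples would therefore be of interest. Equality and number restrictions are a second topic for future work, since they make frequencies depend on the size of the domain as well as on $\varepsilon$. We also leave open the exact complexity of the triguarded case, and a representation result for defaults over tuples.

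\appendix

\section{Proof of Proposition~\ref{prop:klm}}

If $\TB\models\varphi\to\psi$, then $F_\varepsilon(\varphi)\leq F_\varepsilon(\psi)$, so $\rank(\varphi)\geq\rank(\psi)$. Also, $F_\varepsilon(\varphi\lor\psi)$ lies between $\max\{F_\varepsilon(\varphi),F_\varepsilon(\psi)\}$ and twice that number. Hence
\[
\rank(\varphi\lor\psi)=\min\{\rank(\varphi),\rank(\psi)\}.
\]
Together with $\rank(\bot)=\infty$, these facts give (Ref), (LLE), (RW) and (And).

For (Or), we may assume that $r=\rank(\varphi\lor\chi)$ is finite. By the premises, both $\varphi\land\lnot\psi$ and $\chi\land\lnot\psi$ have rank greater than $r$, and so does their disjunction.

For (CM) and (RM), we may assume that $\rank(\varphi)$ is finite. In either case the second premise gives $\rank(\varphi\land\chi)=\rank(\varphi)$. The first gives $\rank(\varphi\land\chi\land\lnot\psi)\geq\rank(\varphi\land\lnot\psi)>\rank(\varphi)$.

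Since $F_\varepsilon(\nu_j)\leq\varepsilon F_\varepsilon(\alpha_j)$, we have $\rank(\nu_j)\geq\rank(\alpha_j)+1$, so $\delta_j$ is entailed. Finally, an $\varepsilon$-model remains one when $\varepsilon$ is increased. So $\rank(\top)$ is $0$ if $\KB$ is consistent, and $\infty$ otherwise. \qed

\section{Proof of Theorem~\ref{thm:count}}

A finite value $\val(p)$ is rational, being the optimum of a linear program with integer data. The theorem therefore follows from Lemma~\ref{lem:upper}, and from Lemma~\ref{lem:lower} applied to a realisable profile of least value and an optimal $h$.

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}
There is $C$ such that, for all sufficiently small $\varepsilon$, every $\varepsilon$-model $\I$ has $\fr_\I(\varphi)\leq C\varepsilon^\rho$, where $\varepsilon^\infty=0$.
\end{lemma}

\begin{proof}
Let $\I$ be an $\varepsilon$-model with $n$ objects and $\varphi^\I\neq\emptyset$. Write $\fr$ for $\fr_\I$, and put $L=\log(1/\varepsilon)$ and $J=\{j\mid\alpha_j^\I\neq\emptyset\}$. Let $K$ be a constant that, for every choice of $J$, is at least $|\Theta||V|$ plus the number of instances.

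\emph{Choosing a profile.} Consider the assignments to $V$ that satisfy $\varphi(\bar x)$ and $\alpha_j(\bar y_j)$ for all $j\in J$. They form a fraction $\fr(\varphi)\prod_{j\in J}\fr(\alpha_j)$ of all assignments to $V$. Classify them by the truth values of all $\theta(u)$ with $\theta\in\Theta$ and $u\in V$, and keep a largest class. Let $t_u$ be the conjunction of members of $\Theta$ and negated members that describes $u$ in this class. Extend each kept assignment to $W$ in every way that satisfies $t_u(u')$ for all $u\in V$. Classify the resulting assignments by the set of instances $(j,\bar u)$ for which $\nu_j(\bar u)$ holds. Let $Y$ be a largest class and $E$ its set of instances. Any member of $Y$ shows that $p=(J,E)$ is realisable.

Partition $W$ into the \emph{blocks} $\bar x$, $z$, $\bar y_j$ and $u'$. Attach to each block $B$ a formula $\theta_B$, namely $\varphi$, $\top$, $\alpha_j$ and $t_u$, respectively. By construction,
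\begin{equation}\label{eq:Y}
|Y|/n^{|W|}\geq2^{-K}\prod_B\fr(\theta_B).
\end{equation}

\emph{Choosing heights.} Let $Z=(Z_u)_{u\in W}$ be uniformly distributed on $Y$, and let $H$ denote Shannon entropy. Fix a linear order on $W$ and put
\[
d(u)=\log n-H\bigl(Z_u\mid(Z_v)_{v<u}\bigr)\geq0.
\]
Let $\bar u$ be a tuple of distinct variables, and suppose that a formula $\theta(\bar u)$ holds throughout $Y$. By the chain rule, and because conditioning does not increase entropy,
\[
\sum_{u\in\bar u}H\bigl(Z_u\mid(Z_v)_{v<u}\bigr)\leq H(Z_{\bar u})\leq\log|\theta^\I|.
\]
Therefore
\begin{equation}\label{eq:low}
d(\bar u)\geq-\log\fr(\theta).
\end{equation}
The sum of $d$ over $W$ is exactly $-\log(|Y|/n^{|W|})$. Combining~\eqref{eq:Y} with~\eqref{eq:low} for all blocks other than $B$, we obtain, for every block $B$,
\begin{equation}\label{eq:up}
d(B)\leq-\log\fr(\theta_B)+K.
\end{equation}
Hence $d(z)\leq K$, and $d(u')\leq-\log\fr(t_u)+K\leq d(u)+K$ for $u\in V$. For $(j,\bar u)\in E$ we get
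\[
d(\bar u)\geq-\log\fr(\nu_j)\geq L-\log\fr(\alpha_j)\geq L+d(\bar y_j)-K.
\]

\emph{Duality.} Write the linear program of $p$ as: minimise $g^{\mathsf T}h$ subject to $Ah\geq b$ and $h\geq0$, with $h(z)=0$ expressed as $-h(z)\geq0$. We have just shown that $Ad\geq Lb-K\mathbf 1$.

If the program is infeasible, Farkas' lemma gives $\lambda\geq0$ with $\lambda^{\mathsf T}A\leq0$ and $\lambda^{\mathsf T}b=1$. Then $0\geq\lambda^{\mathsf T}Ad\geq L-K\|\lambda\|_1$. Since $\lambda$ can be chosen to depend only on $p$, and there are finitely many profiles, this is impossible for sufficiently small $\varepsilon$.

So, for such $\varepsilon$, the program is feasible and $\rho\leq\val(p)<\infty$. An optimal dual solution $\lambda$, again depending only on $p$, gives
\[
d(\bar x)=g^{\mathsf T}d\geq\lambda^{\mathsf T}Ad\geq L\,\val(p)-K\|\lambda\|_1.
\]
By~\eqref{eq:up} for the block $\bar x$, we conclude that $\fr(\varphi)\leq2^{K(1+\|\lambda\|_1)}\varepsilon^{\rho}$.
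\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
Let $p=(J,E)$ be realisable and let $h$ be feasible for $p$. There is $c>0$ such that, for every $\varepsilon$, some $\varepsilon$-model $\M$ has $\fr_\M(\varphi)\geq c\varepsilon^{h(\bar x)}$ and $\fr_\M(\alpha_j)\geq c\varepsilon^{h(\bar y_j)}$ for all $j\in J$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:tgf}, some finite model $\I$ of $\TB$ satisfies the formulas of Definition~\ref{def:profile}. Let $\Delta$ be its domain. After duplication, the variables in $W$ denote distinct objects, and we identify them with these objects. Put $\eta=\varepsilon/(1+(2|V|)^{|V|})$, and let $N$ be sufficiently large in terms of $\eta$ and the other data.

\emph{The domain.} The domain of $\M$ consists of three disjoint parts:
\begin{itemize}\setlength{\itemsep}{0pt}
\item the constants, each denoting itself;
\item for each $u\in V$, a linearly ordered set of $\lceil N\eta^{h(u)}\rceil$ \emph{clones} with \emph{base} $u$;
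\item for each $e\in\Delta$, a set of $\lceil\sqrt N\rceil$ \emph{spares} with base $e$.
\end{itemize}
Clones and spares are called \emph{unnamed}. For large $N$ there are at most $(|V|+1)N$ objects.

\emph{Labels and charts.} Each ordered pair $(a,b)$ of distinct unnamed objects gets a \emph{label} in $\Delta^2$, and the label of $(b,a)$ is its reverse. If $a$ and $b$ are clones with different bases $u$ and $v$, the label is $(u,v)$. If they are clones with the same base $u$, and $a$ precedes $b$, the label is $(u,u')$. Every other unordered pair is labelled independently at random: the label of $(a,b)$ is uniform among the pairs $(e,f)$ such that $e$ is alike the base of $a$ and $f$ is alike the base of $b$.

A map $\pi$ from a set $S$ of unnamed objects to $\Delta$ is \emph{admissible} if each $\pi(a)$ is alike the base of $a$. It is a \emph{chart} if, in addition, $(a,b)$ has label $(\pi(a),\pi(b))$ for all distinct $a,b\in S$. Restrictions of charts are charts. Every set of at most two unnamed objects has a chart, and a set of at least two has at most one. On a set of clones with distinct bases, the base map is a chart. We extend each chart to the constants by their interpretation in $\I$.

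Let $t$ bound the number of free variables of formulas in $\Gamma$. For large $N$ the labels can be chosen so that:
\begin{quote}
(Ext) For each chart $\pi$ on a set $S$ with $|S|<t$ and each $e\in\Delta$, there is a spare $b\notin S$ such that $\pi\cup\{b\mapsto e\}$ is a chart.
\end{quote}
Indeed, fix $S$, an admissible $\pi$ and $e$. There are at least $\sqrt N-t$ spares $b\notin S$ with base $e$. For each of them, independently, the probability that $(a,b)$ has label $(\pi(a),e)$ for all $a\in S$ is at least $|\Delta|^{-2t}$. So the probability that none of them works is at most $(1-|\Delta|^{-2t})^{\sqrt N-t}$. The number of triples $(S,\pi,e)$ is polynomial in $N$, and (Ext) follows by the union bound. Fix such labels.

\emph{The relations.} Let $R(\bar a)$ hold in $\M$ if and only if the set of unnamed entries of $\bar a$ has a chart $\pi$ with $\I\models R(\pi\bar a)$. We claim that, for every $\psi\in\Gamma$, every assignment $s$ to its free variables, and every chart $\pi$ whose domain contains the unnamed values of $s$,
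\begin{equation}\label{eq:transfer}
\M\models\psi[s]\quad\text{if and only if}\quad\I\models\psi[\pi\circ s].
\end{equation}

First, the right-hand side does not depend on $\pi$. If $s$ has at least two unnamed values, all charts agree on them. If it has exactly one, the images of that value under two charts are alike, and the definition of $\Theta$ applies. If it has none, there is nothing to show.

We now prove~\eqref{eq:transfer} by induction. For atoms it follows from the observation just made, and the Boolean cases are immediate. Let $\psi$ be $\exists\bar y\,\chi$.

Suppose that $\M\models\chi[s']$ for an extension $s'$ of $s$ to $\bar y$. The unnamed values of $s'$ have a chart $\pi'$, either because there are at most two of them or because the guard of $\chi$ holds in $\M$. By induction $\I\models\chi[\pi'\circ s']$. Hence $\I\models\psi[\pi'\circ s]$, and so $\I\models\psi[\pi\circ s]$.

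Conversely, suppose that $\I\models\chi[\sigma]$ for an extension $\sigma$ of $\pi\circ s$. Restrict $\pi$ to the unnamed values of $s$, and apply (Ext) once for each variable in $\bar y$. This gives an extension $s'$ of $s$ and a chart $\pi'$ with $\pi'\circ s'=\sigma$. By induction $\M\models\chi[s']$. This proves~\eqref{eq:transfer}.

\emph{Counting.} By~\eqref{eq:transfer} for the empty chart, $\M$ is a model of $\TB$ and $\alpha_j^\M=\emptyset$ for $j\notin J$. By~\eqref{eq:transfer} for the base map, with $k$ the length of $\bar x$,
\begin{equation}\label{eq:many}
|\varphi^\M|\geq N^k\eta^{h(\bar x)}\qquad\text{and}\qquad|\alpha_j^\M|\geq N^{k_j}\eta^{h(\bar y_j)}\quad\text{for }j\in J.
\end{equation}
This gives the required frequencies. It remains to bound $|\nu_j^\M|$ for $j\in J$.

The tuples of length $k_j$ that contain a constant, a spare or a repeated entry number $O(N^{k_j-1/2})$. Let $\bar a\in\nu_j^\M$ consist of distinct clones, and let $\bar v$ be its tuple of bases. The entries of $\bar a$ have a chart, because $k_j\leq2$ or the guard of $\alpha_j$ holds. We show that $h(\bar v)\geq h(\bar y_j)+1$.

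If the bases are distinct, then $\I\models\nu_j(\bar v)$ by~\eqref{eq:transfer}. So $(j,\bar v)\in E$, and the inequality holds by feasibility.

Otherwise two entries have the same base $u$, and the chart maps the later one to $u'\neq u$. There is then no third entry. An entry with another base would force both clones of $u$ to be mapped to $u$. With three clones of $u$, the middle one would have to be mapped to both $u$ and $u'$. So $k_j=2$, and $E$ contains $(j,(u,u'))$ or $(j,(u',u))$ by~\eqref{eq:transfer}. Hence $h(\bar v)=2h(u)\geq h(u)+h(u')\geq h(\bar y_j)+1$.

For large $N$, each base $u$ has at most $2N\eta^{h(u)}$ clones. Summing over the at most $|V|^{k_j}$ tuples of bases, and absorbing the term $O(N^{k_j-1/2})$, we obtain
\[
|\nu_j^\M|\leq\bigl(1+(2|V|)^{k_j}\bigr)N^{k_j}\eta^{h(\bar y_j)+1}\leq\varepsilon|\alpha_j^\M|.
\]
The last step uses~\eqref{eq:many}, $k_j\leq|V|$ and the choice of $\eta$. So $\M$ is an $\varepsilon$-model.
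\end{proof}

\section{Proofs of results in Section~\ref{sec:guarded}}

We use two facts about disjoint unions, which we refer to as \emph{locality}. First, a local formula has the same truth value at a tuple of one component as it has at that tuple in the union. This follows by induction, since each guard contains a variable that is already assigned. Second, a tuple satisfying the left-hand side of a statement of a guarded knowledge base lies in one component. Hence models of the inclusions of such a knowledge base are closed under disjoint union, and its $\varepsilon$-models are closed under finite disjoint union.

\subsection{Proof of Theorem~\ref{thm:algo}}

Put $r_j=\rank(\alpha_j)+1$ and $\TB^\infty=\TB\cup\{\alpha_j\subs\bot\mid r_j=\infty\}$. Note that $\cost_{\mathcal U,w}$ cannot decrease when $\mathcal U$ or $w$ grows.

\begin{lemma}\label{lem:A}
For every local $\varphi$, $\cost_{\TB^\infty,r}(\varphi)\leq\rank(\varphi)$.
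\end{lemma}

\begin{proof}
Assume that $\rank(\varphi)$ is finite. By Theorem~\ref{thm:count} there are a realisable profile $(J,E)$ and a feasible $h$ with $h(\bar x)=\rank(\varphi)$. By Lemma~\ref{lem:lower}, $r_j\leq h(\bar y_j)+1<\infty$ for $j\in J$. So an interpretation that realises the profile is a model of $\TB^\infty$. Each violation at distinct positions of $\bar x$ is an instance $(j,\bar u)\in E$, and then $h(\bar u)\geq h(\bar y_j)+1\geq r_j$. Hence the tuple assigned to $\bar x$ has charge at most $h(\bar x)$.
\end{proof}

\begin{lemma}\label{lem:B}
For the output $(\TB^*,w)$, we have $\cost_{\TB^*,w}(\alpha_j)\leq w_j-1$ for all $j$, and $\rank(\varphi)\leq\cost_{\TB^*,w}(\varphi)$ for every local $\varphi$.
\end{lemma}

\begin{proof}
The first claim holds because weights only decrease during the last round. For the second, assume that the cost of $\varphi$ is finite, and let $J$ be the final index set.

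For each of the blocks $\bar x$ and $\bar y_j$ with $j\in J$, choose a model of $\TB^*$ and a tuple in it that attains the cost of $\varphi$ or $\alpha_j$, respectively. Define $h$ on the block by an optimal solution for the charge of that tuple. Then $h(\bar x)=\cost_{\TB^*,w}(\varphi)$ and $h(\bar y_j)\leq w_j-1$.

For $z$, choose a model of $\TB^*$ and an object in it that violates no unary default, and put $h(z)=0$. If $J=\emptyset$, any object of any model of $\TB^*$ will do. Otherwise, the first default chosen in the last round had an antecedent of finite cost while all weights were infinite. So some tuple in a model of $\TB^*$ has no violation at distinct positions, and we take its first entry.

Form the disjoint union of the chosen models and of a second copy of each. Assign to $u'$ the copy of the object assigned to $u$, and put $h(u')=h(u)$. Let $E$ be the set of violated instances. By locality, and because exchanging the copies is an automorphism, $(J,E)$ is realisable. Each $(j,\bar u)\in E$ lies in one component, so $h(\bar u)\geq w_j\geq h(\bar y_j)+1$. Thus $h$ is feasible, and Theorem~\ref{thm:count} gives the claim.
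\end{proof}

\begin{lemma}\label{lem:C}
Throughout the run of the algorithm, $r_j=\infty$ for all $j\notin J$, and $w_j\leq r_j$ whenever $w_j$ is finite.
\end{lemma}

\begin{proof}
Both statements hold initially, and the first implies $\TB^*\subseteq\TB^\infty$. Consider a test of the loop condition in Step~3, and let $P=\{j\in J\mid w_j=\infty\}$. If $r_j=\infty$ for all $j\in P$, then both statements survive whichever step comes next.

Otherwise choose $j\in P$ with $r_j$ least. By Lemma~\ref{lem:A}, some tuple $\bar a$ satisfies $\alpha_j$ in a model of $\TB^\infty$ and has $\tau_r(\bar a)\leq r_j-1$. If $\delta_i$ is violated at distinct positions of $\bar a$, then $r_i\leq\tau_r(\bar a)<r_j$. So $i\in J\setminus P$, and $w_i\leq r_i$. Hence
\[
\cost_{\TB^*,w}(\alpha_j)\leq\tau_w(\bar a)\leq\tau_r(\bar a)\leq r_j-1.
\]
The loop therefore continues, and the index $j'\in P$ that it chooses receives a weight $w_{j'}\leq r_j\leq r_{j'}$.
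\end{proof}

By Lemma~\ref{lem:C}, the output satisfies $\TB^*\subseteq\TB^\infty$ and $w\leq r$. With Lemmas~\ref{lem:A} and~\ref{lem:B}, this gives
\[
\cost_{\TB^*,w}(\varphi)\leq\cost_{\TB^\infty,r}(\varphi)\leq\rank(\varphi)\leq\cost_{\TB^*,w}(\varphi)
\]
for every local $\varphi$. Finally, $r_j=\cost_{\TB^*,w}(\alpha_j)+1\leq w_j$ by Lemma~\ref{lem:B}, so $w=r$. \qed

\subsection{Proof of Theorem~\ref{thm:canon}}

Enumerate the local formulas of finite rank, with their tuples of variables, as $\varphi_1,\varphi_2,\dots$. There are infinitely many, since $\KB$ is consistent.

\emph{Part 1.} By Theorem~\ref{thm:algo}, each $\varphi_i$ is satisfied by a tuple $\bar a_i$ of charge $\rank(\varphi_i)$ in a model of $\TB^*$. The violations at its positions are described by a local formula. So, by Fact~\ref{fact:tgf} and duplication, we may assume that the model is finite and the entries of $\bar a_i$ are distinct. Give these entries the heights of an optimal rational solution for the charge. Give every other object the largest finite weight $w_j$ as its height, or $0$ if there is none. Let $\OI$ be the disjoint union of these weighted interpretations. It is a model of $\TB^*$, so only defaults of finite weight are violated in it.

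A tuple of distinct objects that violates $\delta_j$ lies in one component. Its height is at least $w_j$, whether or not it lies inside the distinguished tuple of that component. Hence every tuple in $\OI$ has height at least its charge, and its charge is finite. By Theorem~\ref{thm:algo}, if $\varphi^\OI\neq\emptyset$, then $\rank(\varphi)$ is finite and bounds the heights in $\varphi^\OI$ from below. For $\varphi=\varphi_i$, the tuple $\bar a_i$ attains this bound by locality.

\emph{Part 2.} Given $\varepsilon$, choose for each $i\leq1/\varepsilon$ an $\varepsilon$-model in which $\varphi_i$ has frequency at least $F_\varepsilon(\varphi_i)/2$. By duplication, make the sizes of these models proportional to $2^{-i}$. Let $\I_\varepsilon$ be their disjoint union, which is an $\varepsilon$-model. The $i$th model makes up at least a fraction $2^{-i}$ of it. If $\varphi_i$ has $k$ variables and $\varepsilon\leq1/i$, locality gives
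\[
2^{-ik-1}F_\varepsilon(\varphi_i)\leq\fr_{\I_\varepsilon}(\varphi_i)\leq F_\varepsilon(\varphi_i).
\]
Part~2 now follows from Theorem~\ref{thm:count}. The equivalences follow by applying both parts to $\varphi$ and to $\varphi\land\lnot\psi$. \qed

\subsection{Proof of Theorem~\ref{thm:alc}}

We must show that $\rank(C)$ is the least height of an instance of $C$ in a countably infinite ranked model of $\KB$, and is $\infty$ if there is no such instance.

Take a ranked model in which $C$ is non-empty, and let $J$ index the defaults whose antecedents are non-empty in it. Assign to $x$ an instance of $C$ of least height, to $y_j$ an instance of $\alpha_j$ of least height, and to $z$ an object of height $0$. Assign to $u'$ the same object as to $u$. Let $E$ be the set of violated instances, and let $h$ give the heights of the assigned objects. The profile $(J,E)$ is realisable. An object that violates $\delta_j$ has height at least $h(y_j)+1$, so $h$ is feasible. By Theorem~\ref{thm:count}, $\rank(C)\leq h(x)$.

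Conversely, let $\rank(C)$ be finite. Then $\KB$ is consistent. Take the interpretation $\OI$ of Theorem~\ref{thm:canon} and give each object $a$ the new height $\tau_w(a)$. This is the largest weight of a default that $a$ violates, or $0$ if there is none. As all defaults are unary, the finite weights produced by the algorithm are integers.

By the construction of $\OI$, the least new height of an instance of any concept of finite rank is that rank. In particular, if $w_j$ is finite, the least height in $\alpha_j^\OI$ is $w_j-1$, whereas objects violating $\delta_j$ have height at least $w_j$. If $w_j$ is infinite, $\alpha_j^\OI$ is empty. So every default is satisfied. Every positive height equals some $w_j$, and then $w_j-1$ also occurs, so the heights form an initial segment of $\mathbb N$. We thus have a countably infinite ranked model in which $C$ has least height $\rank(C)$. \qed

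\subsection{Proof of Theorem~\ref{thm:complexity}}

\emph{Upper bounds.} Let $s$ be the size of the input and $a\geq1$ a bound on the arities. Let $X$ be a set of $k$ variables, where $k$ is the larger of $a$ and the number of variables of the query. We compute costs by the usual type elimination for guarded logic, which we spell out in order to control the dependence on $k$.

A \emph{type} assigns a truth value to each pair $(\theta,\sigma)$, where $\theta$ is an atomic or quantified subformula of one of the local formulas in the input, and $\sigma$ maps the free variables of $\theta$ to $X$. Boolean combinations are evaluated by truth tables. We require that pairs yielding the same atom have the same value, that all instances over $X$ of the inclusions in the current $\TB^*$ are true, and that $(\exists\bar y\,\chi,\sigma)$ is true whenever $(\chi,\sigma')$ is true for some extension $\sigma'$ of $\sigma$. Each such $\theta$ has at most $a$ free variables, so there are at most $2^{sk^a}$ types.

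Repeatedly delete a type if it makes some $(\exists\bar y\,\chi,\sigma)$ true and no remaining type is a \emph{witness} for this. A witness agrees with the given type on all pairs with values in the range of $\sigma$, and makes $(\chi,\sigma')$ true for some extension $\sigma'$ of $\sigma$. The type of an assignment in a model of $\TB^*$ is never deleted, because $k\geq a$ leaves enough variables for $\bar y$.

Conversely, every surviving type is the type of such an assignment. Build a tree of copies of $X$, each carrying a surviving type, with the given type at the root. For each true pair $(\exists\bar y\,\chi,\sigma)$ at a node, add a child that carries a witness and shares with its parent exactly the objects in the range of $\sigma$. Let an atom hold if some node declares it true. The nodes containing a given non-empty set of objects are connected, so they agree on all pairs over that set. By induction, declared and actual truth values coincide. For the quantifier step, a declared existential formula has a witness in a child. If an existential formula actually holds, its guard is declared at some node. That node declares the formula true, and therefore so does every node containing the values of its free variables.

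Each cost is thus the minimum, over the surviving types that satisfy the formula, of a linear program with at most $sk^a$ constraints. By Theorem~\ref{thm:algo}, $O(m^3+1)$ costs suffice to decide entailment.

The weights have polynomial bit length. Indeed, by duality each new weight is $1$ plus a non-negative combination of earlier weights of the same round. The coefficients form a vertex of a packing polytope given by a $0$--$1$ matrix with at most $a$ rows. So they have sum at most $a$ and, by Cramer's rule, a common denominator at most $a!$. Hence all finite weights are at most $(a+1)^m$ and have a common denominator at most $(a!)^m$.

The total time is $2^{\mathrm{poly}(s)\,k^a}$. This is doubly exponential in general and exponential for fixed $a$.

\emph{Lower bounds.} If $\DB=\emptyset$, then by Theorem~\ref{thm:algo} the default $\varphi\dsubs\bot$ is entailed exactly when $\varphi$ is unsatisfiable in models of $\TB$. For \ALC\ this problem is \textsc{ExpTime}-hard~\cite{Schild}. Satisfiability of equality-free sentences of the guarded fragment is \textsc{2ExpTime}-hard~\cite{CGK,Gradel}. Given such a sentence, replace its constants by new variables, take one further new variable, and append all these variables to the arguments of every atom. The result is an equisatisfiable local formula, which we use with the empty knowledge base. \qed

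\subsection{Proof of Theorem~\ref{thm:undec}}

Write $[n]=\{1,\dots,n\}$. A function $f:2^{[n]}\to\mathbb R$ is \emph{almost entropic} if it is a limit of functions $S\mapsto H(X_S)$, where $X=(X_1,\dots,X_n)$ is a random vector with finitely many values. We use three known results.
\begin{itemize}
\item It is undecidable whether a given integer-valued $f$ is almost entropic, where $n$ is part of the input~\cite[Theorem~1]{Yashfe}.
\item The almost entropic functions form a closed convex cone. It contains every function $S\mapsto\sum_{i\in S}\gamma_i$ with all $\gamma_i\geq0$ (see~\cite{MC}).
\item If $f$ is almost entropic, then so is its \emph{tight part}~\cite[Theorem~1]{MC}, defined by
\[
f^{\mathrm{ti}}(S)=f(S)-\sum_{i\in S}\bigl(f([n])-f([n]\setminus\{i\})\bigr).
\]
\end{itemize}

\emph{Bounding a relation.} To \emph{bound} a relation symbol $P$ by an integer $d\geq1$, take new symbols $P^0,\dots,P^{d-1}$ of the same arity and put $P^d=P$. For each $i<d$, add the rule $P^{i+1}(\bar x)\subs P^i(\bar x)$ and the default $P^i(\bar x)\dsubs\lnot P^{i+1}(\bar x)$. Every $\varepsilon$-model then has $\fr(P)\leq\varepsilon^d$. Conversely, suppose that $1/\varepsilon$ is an integer and $\fr(P)\leq\varepsilon^d$. After duplication, we can interpret the new symbols as nested supersets of $P$ with $\fr(P^i)=\varepsilon^i$. The added rules then hold, and the added defaults fail for at most a fraction $\varepsilon$ of their tuples.

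\emph{The reduction.} Let $f$ be integer-valued. We may assume that $f(\emptyset)=0$ and that $f$ is monotone, since otherwise it is not almost entropic. Put
\[
\mu=f([n])+1,\qquad b(S)=\mu|S|-f(S),\qquad b=b([n]).
\]
For non-empty $S$ we have $1\leq b(S)\leq b$. Take $n$-ary symbols $R$ and $G$. For each non-empty $S\subseteq[n]$, take symbols $P_S$ and $Q_S$ and the rules
\[
R(\bar x)\subs P_S(\bar x_S),\qquad R(\bar x)\land R(\bar y)\subs Q_S(\bar x,\bar y_{[n]\setminus S}),
\]
where $y_i$ is the variable $x_i$ for $i\in S$ and a new variable otherwise. Bound $P_S$ by $b(S)$, bound $Q_S$ by $2b-b(S)$, and bound $G$ by $b$. The resulting knowledge base has the required form.

Leaving $R$, $P_S$ and $Q_S$ empty shows that $\rank(G)=b$. The rule for $P_{[n]}$ gives $\rank(R)\geq b$. So the default $R(\bar x)\lor G(\bar x)\dsubs\lnot R(\bar x)$ is entailed if and only if $\rank(R)>b$. It remains to show that $\rank(R)=b$ if and only if $f$ is almost entropic.

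\emph{Only-if part.} Suppose that $\rank(R)=b$. Then there is a sequence of $\varepsilon$-models, with $\varepsilon\to0$, in which $\fr(R)=\varepsilon^{b+o(1)}$. In such a model, with $N$ objects, let $X$ be uniformly distributed on $R$. Put $L=\log(1/\varepsilon)$ and
\[
e(S)=\bigl(|S|\log N-H(X_S)\bigr)/L.
\]
Then $e([n])\to b$. Let $S$ be non-empty. Since $X_S$ lies in $P_S$, we have $e(S)\geq b(S)$. Let $X'$ be a copy of $X$ that agrees with it on $S$ and is conditionally independent of it given $X_S$. The tuple $(X,X'_{[n]\setminus S})$ lies in $Q_S$ and has entropy $2H(X)-H(X_S)$. So $2e([n])-e(S)\geq2b-b(S)$. It follows that $e(S)\to b(S)$, that is,
\[
H(X_S)/L=f(S)+|S|\bigl((\log N)/L-\mu\bigr)+o(1).
\]
The tight part is linear in its argument and vanishes on the function $S\mapsto|S|$. So $f^{\mathrm{ti}}$ is a limit of tight parts of almost entropic functions, and is almost entropic. As $f$ is monotone, $f-f^{\mathrm{ti}}$ is almost entropic too. Hence so is $f$.

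\emph{If part.} Suppose that $f$ is almost entropic, and let $0<\eta<1/3$. Choose a random vector $X$ with rational probabilities such that $|H(X_S)-f(S)|<\eta$ for all $S$. Let $\ell$ be a large common multiple of their denominators. Let $R$ be the set of $n$-tuples of strings of length $\ell$ whose joint empirical distribution is the distribution of $X$. Its projection $R_S$ is the corresponding set for $X_S$. By Stirling's formula, $\log|R_S|=\ell H(X_S)+O(\log\ell)$. So, for large $\ell$,
\[
\bigl|\log|R_S|-\ell f(S)\bigr|\leq\eta\ell.
\]
Permutations of the $\ell$ positions act transitively on $R$. Hence all tuples in $R_S$ have equally many extensions in $R$.

Since $f(\{i\})+\eta\leq\mu$, we can embed each $R_{\{i\}}$ in a domain of size $2^{\ell\mu}$. Interpret $P_S$ and $Q_S$ as the least relations that satisfy their rules. They have sizes $|R_S|$ and $|R|^2/|R_S|$, so
\[
\fr(P_S)\leq2^{-\ell(b(S)-\eta)},\qquad\fr(Q_S)\leq2^{-\ell(2b-b(S)-3\eta)},\qquad\fr(R)\geq2^{-\ell(b+\eta)}.
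\]
Let $G$ be empty and put $\varepsilon=2^{-\lfloor\ell(1-3\eta)\rfloor}$. For every $d\geq1$ we have $2^{-\ell(d-3\eta)}\leq\varepsilon^d$. So all the bounds are met, and after duplication the interpretation expands to an $\varepsilon$-model. Letting $\ell\to\infty$ gives $\rank(R)\leq(b+\eta)/(1-3\eta)$. Letting $\eta\to0$ gives $\rank(R)=b$. \qed

\end{document}
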